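# Learning to Defer to Ensembles of Experts: Convex Surrogates and Calibrated Confidences with $\exp(\tilde O(\sqrt J))$ Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *learning to defer* (L2D) when the system may hand an input to any voting ensemble of $J$ arbitrarily dependent experts. We ask how many outputs a convex surrogate needs in order to find the best ensemble. Exact consistency requires $2^{J-1}$ outputs. Surrogates built from a fixed list of statistics, as the softmax and one-vs-all losses are, need $2^{\Omega(J)}$ statistics even when a small constant regret is allowed. Our main result is that, for any fixed regret and number of classes, a strongly convex surrogate with $\exp(\tilde O(\sqrt J))$ outputs suffices. The same outputs give calibrated confidences for all ensembles at once. The proof rests on a new approximation theorem: under every distribution, all majority votes are approximated by one linear space of dimension $\exp(\tilde O(\sqrt J))$. It follows that halfspaces with polynomially bounded weights on $\{\pm1\}^n$ can be agnostically and properly learned, under any distribution, from $\exp(\tilde O(\sqrt n))$ statistical queries.

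## 1 INTRODUCTION

Hard cases are often sent to a panel, and the quality of a panel depends on how its members' mistakes overlap. Three strong experts who fail together can be worse than three weaker experts who fail separately. The same issue arises for panels of language models (Kohli, 2026). A system that convenes panels must therefore learn something about the joint behavior of its experts.

Verma, Barrejón and Nalisnick (2023) posed three problems for L2D with multiple experts: consistency, confidence calibration, and ensembling. They solved the first for deferral to one expert at a time and analyzed the resulting confidences. For the third, they formed a conformal set of experts from the individual confidences and took a majority vote. Their consistency theorems do not cover this vote. Treating each ensemble as a new expert would restore consistency, at the price of $2^J$ outputs.

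In this paper we treat the three problems together. We first show that an exponential price is unavoidable for exact consistency, and for the usual way of designing surrogates. We then show that one convex loss with $\exp(\tilde O(\sqrt J))$ outputs selects a near-optimal ensemble and estimates the accuracy of every ensemble. No assumption is made on the experts. The main work is geometric: after a distribution and a set of weight vectors are each cut into $\exp(\tilde O(\sqrt J))$ pieces, the margin of a vote is anti-concentrated on a scale that polynomials of degree $\tilde O(\sqrt J)$ can resolve. Our results bound the number of outputs and queries, not running time.

## 2 LEARNING TO DEFER TO MULTIPLE EXPERTS

**Data.** An example consists of features $x\in\mathcal X$, a label $y\in[K]$, and expert predictions $m_1,\dots,m_J\in[K]$. We call $z=(y,m_1,\dots,m_J)\in\mathcal Z=[K]^{J+1}$ the *outcome*. Its conditional law $p_x$ is arbitrary.

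**Models and Learning.** A model is a measurable map $g:\mathcal X\to\mathbb R^d$, and $d$ is its *number of outputs*. It is trained with a surrogate $\psi:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ that is convex in its first argument. The excess surrogate risk is
$$\mathcal E_\psi(g)=\mathbb E\,\psi(g(x),z)-\inf_{g'}\mathbb E\,\psi(g'(x),z),$$
where $g'$ ranges over all measurable maps. A decoder turns $g(x)$ into a decision.

**Moment-Based Surrogates.** We call $\psi$ *moment-based with $N$ statistics* if
$$\psi(u,z)=\psi_0(u)+\sum_{i=1}^N\phi_i(z)\psi_i(u)+\phi_0(z).$$
Its conditional excess risk depends on $p_x$ only through $N$ fixed expectations. The softmax and one-vs-all losses of Verma et al. (2023) have this form, with the $K+J$ statistics $\mathbb I[y=k]$ and $\mathbb I[m_j=y]$. So does squared-loss regression on any fixed encoding of $z$.

## 3 L2D TO ENSEMBLES

**Actions.** Fix an integer $B\ge1$. An action $a$ is either a class, predicted without consulting anyone, or a nonzero weight vector $w\in\{0,\dots,B\}^J$. In the second case the system predicts the class $k$ maximizing $\sum_jw_j\mathbb I[m_j=k]$, with ties going to the smallest class. For $B=1$ this is the vote of a subset of the experts. Let $\chi_a(z)$ indicate that action $a$ is correct, and put $\mathrm{acc}_a(x)=\mathbb E_{p_x}\chi_a$.

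**Learning.** Action $a$ may carry a known bounded fee $c_a(x)$. A policy $r$ maps features to actions and has risk
$$L(r)=\mathbb E\big[1-\chi_{r(x)}(z)+c_{r(x)}(x)\big].$$
Let $L^*$ be the minimum over all policies. These include every rule that selects a set of experts from $x$ and lets it vote. A surrogate and decoder are *$\varepsilon$-consistent* if, for every distribution, $\mathcal E_\psi(g_i)\to0$ implies that the decoded policies satisfy $\limsup_i L(r_i)\le L^*+\varepsilon$.

### 3.1 Two Exponential Barriers

**Proposition 3.1.** *Let $K=2$ and $B=1$, with no fees.*

1. *Every $0$-consistent convex surrogate has at least $2^{J-1}$ outputs.*
2. *Every $\frac1{120}$-consistent moment-based surrogate has $2^{\Omega(J)}$ statistics.*

The proof is in Appendix A.7. By the second part, adding pairwise correlations, or any subexponential list of statistics, to the individual confidences is not enough.

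### 3.2 A Subexponential Surrogate

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

**Theorem 3.2.** *Let $J,K\ge2$, $B\ge1$ and $0<\varepsilon<1/2$. There is a smooth, strongly convex surrogate $\psi$ with*
$$d\le\exp\!\Big(C\,K^7\varepsilon^{-6}\sqrt J\,\log^{11}(JKB/\varepsilon)\Big)$$
*outputs, together with maps $s_a:\mathbb R^d\to[0,1]$ and a finite constant $A$, with the following property. For every distribution, all fees, and every model $g$, the policy $r_g(x)\in\arg\max_a\{s_a(g(x))-c_a(x)\}$ satisfies*
$$L(r_g)-L^*\le\varepsilon+2A\,\mathcal E_\psi(g).$$

The proof is completed in Appendix A.6. The loss does not depend on the fees, so they can be changed after training. It avoids Proposition 3.1 because its outputs come in blocks, and the statistics estimated by one block depend on the values of the earlier blocks.

## 4 CONFIDENCE CALIBRATION

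The score $s_a(g(x))$ estimates the probability that action $a$ is correct. The system maximizes over exponentially many scores, so calibration of each score separately would say little about the selected one. We obtain a uniform guarantee.

**Theorem 4.1.** *The surrogate of Theorem 3.2 satisfies, for every distribution and every $g$,*
$$\mathbb E\max_a\big|s_a(g(x))-\mathrm{acc}_a(x)\big|\le\varepsilon/2+A\,\mathcal E_\psi(g).$$

The proof is also in Appendix A.6. Let $r$ be any policy, and let $S=s_{r(x)}(g(x))$ be the confidence it reports. By Jensen's inequality, its expected calibration error $\mathbb E\,|\mathbb E[\chi_{r(x)}(z)\mid S]-S|$ obeys the same bound.

## 5 APPROXIMATING ALL VOTES AT ONCE

Both theorems come from the following result.

**Theorem 5.1.** *Let $n\ge4$, $B\ge1$, $0<\varepsilon<1/2$, and let $P$ be any distribution on $\{-1,0,1\}^n$. There is a linear space $V$ of functions on $\{-1,0,1\}^n$ with*
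$$\log\dim V\le C\varepsilon^{-6}\sqrt n\,\log^{11}(nB/\varepsilon)$$
*such that the following holds. For every $w\in\mathbb Z^n$ with $\|w\|_\infty\le B$, there are $f_w,e_w\in V$ with $0\le f_w\le1$ and $0\le e_w\le2$ satisfying*
$$\big|\mathbb I[\langle w,x\rangle\ge0]-f_w(x)\big|\le e_w(x)\ \text{ for all }x,\qquad \mathbb E_Pe_w\le\varepsilon .$$

The proof occupies Appendices A.1–A.4.

**Outline.** Polynomials approximate a threshold well when little probability lies near it, but an arbitrary distribution may put most of its probability there. We cut $P$ into pieces that do not concentrate on ellipsoids of small volume. We cut the weight vectors into classes that do not concentrate on ellipsoids of small trace. Let $X$ and $W$ be drawn from such a piece and class.

If $\langle W,X\rangle$ had a large Fourier coefficient, then a sum of copies of $W$ would often land where the characteristic function of $X$ is large. A small-ball estimate for sums of about $\sqrt n$ copies of $X$ shows that this region has exponentially small Gaussian measure. A central limit theorem for $W$ then gives a contradiction. Hence $\langle W,X\rangle$ is anti-concentrated.

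**Agnostic Learning.** A *statistical query* of tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function of an example, up to error $\tau$.

**Corollary 5.2.** *Consider halfspaces on $\{\pm1\}^n$ whose weights and threshold are integers bounded by $B$. Under any distribution of labeled examples, one can find such a halfspace whose error is within $\varepsilon$ of the best, using $Q$ statistical queries of tolerance $1/Q$, where $\log Q\le C\varepsilon^{-6}\sqrt n\log^{11}(nB/\varepsilon)$.*

The proof is in Appendix A.5.

## 6 RELATED WORK

**Learning to Defer.** Mozannar and Sontag (2020) gave a consistent surrogate for one expert, and Verma et al. (2023) extended it to several. Later work gave sharper guarantees and new losses (Mao et al., 2024; Liu et al., 2026; Montreuil et al., 2026). In these papers the Bayes rule depends on each expert's own expected cost, whereas a vote depends on the joint law.

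**Dimension of Surrogates.** Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) give lower bounds for exact consistency. Zhang (2026) shows that allowing a small regret reduces the dimension for the Jaccard loss from exponential to polynomial. That construction is moment-based, so by Proposition 3.1 it has no analogue here. Feldman et al. (2017) solve convex problems with statistical queries, and we need a conversion in the other direction. Ours uses multiplicative weights as in Feldman (2017), and random thresholds and short lists as in work on replicability (Impagliazzo et al., 2022; Dixon et al., 2023).

**Agnostic Learning.** Polynomial regression learns halfspaces under well-behaved marginals, and disjunctions under any marginal in time $\exp(\tilde O(\sqrt n))$ (Kalai et al., 2008). Diakonikolas et al. (2025) lowered the exponent for disjunctions to $n^{1/3}$ by combining polynomials with an adaptive partition, which is also our overall plan. For majorities, approximate rank obstructs every distribution-independent approximation (Klivans and Sherstov, 2010; Sherstov, 2011). Alman et al. (2026) reach exponent $\tilde O(\sqrt n)$ for functions of a few halfspaces with noiseless labels. A recent preprint (arXiv:2612.42369) gives subexponential agnostic learners on the cube through expansions into phases, and it bounds running time, which we do not. To our knowledge, exponent $\tilde O(\sqrt n)$ was not known for agnostically learning majorities, even in queries.

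**Geometric Tools.** Ellipsoids underlie Lovett's (2016) square-root bound for low-rank matrices. Passing to a densest convex set to obtain non-concentration is familiar from Wang and Zahl (2025). Iterated sums inside a large Fourier spectrum appear in Ben-Sasson et al. (2014). Our argument was also guided by the lattice results of Aharonov and Regev (2005) and Regev and Stephens-Davidowitz (2017), though it uses neither.

## 7 CONCLUSIONS

We have shown that a convex loss can select and calibrate ensembles of arbitrarily dependent experts with $\exp(\tilde O(\sqrt J))$ outputs, while a fixed list of confidences must be exponentially long. The result is asymptotic and is not a training recipe. The loss is not efficiently constructed, we do not bound the constant $A$, and the powers of $K$ and $1/\varepsilon$ are not optimized. We also have no matching lower bound for general convex surrogates at fixed $\varepsilon$. Finding one, and making Corollary 5.2 run in comparable time, are the main open problems.

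### References

- D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *JACM*, 2005.
- J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- E. Ben-Sasson, S. Lovett, and N. Ron-Zewi. An additive combinatorics approach relating rank to communication complexity. *JACM*, 2014.
- I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
- P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.
- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
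- J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
- R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Comput. Complexity*, 2010.
- G. Kohli. Nine judges, two effective votes: Correlated errors undermine LLM evaluation panels. arXiv:2605.29800, 2026.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- S. Liu, Y. Cao, L. Feng, B. An, and L. Ong. When more experts hurt: Underfitting in multi-expert learning to defer. arXiv:2602.17144, 2026.
- S. Lovett. Communication is bounded by root of rank. *JACM*, 2016.
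- A. Mao, M. Mohri, and Y. Zhong. Principled approaches for learning to defer with multiple experts. *ISAIM*, 2024.
- Y. Montreuil, A. Carlier, L. X. Ng, and W. T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.
- H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *STOC*, 2017.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- *Subexponential-time agnostic learning of halfspace compositions.* arXiv:2612.42369.
- R. Verma, D. Barrejón, and E. Nalisnick. Learning to defer to multiple experts: Consistent surrogate losses, confidence calibration, and conformal ensembles. *AISTATS*, 2023.
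- H. Wang and J. Zahl. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655, 2025.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## A Proofs and Derivations

In A.1–A.4, $x$ denotes a point of Euclidean space. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The vectors $G,G'$ are standard Gaussian and independent of everything else. For a reference law $\mu$, put $D(X\mid U)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(X\mid U)\,\|\,\mu)$. Besides textbook results, we use three facts.

- **Donsker–Varadhan.** $\log\mathbb E_\mu e^{\xi}=\max_\nu\{\mathbb E_\nu\xi-\mathrm{KL}(\nu\|\mu)\}$ for bounded $\xi$.
- **Lasry and Lions (1986).** For every $R>0$, a $1$-Lipschitz function is uniformly within $R$ of a $1$-Lipschitz function whose gradient is $(1/R)$-Lipschitz.
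- **Esseen (1966).** A real random variable $\zeta$ satisfies $\sup_s\mathbb P(|\zeta-s|\le\gamma)\le C\gamma\int_0^{1/\gamma}|\mathbb Ee^{\mathrm i\theta\zeta}|\,d\theta$.

### A.1 Sums of Stable Vectors

We call a law stable if a small amount of information cannot move its first two moments.

**Definition A.1.** Let $\Sigma\succeq0$ have trace $1$, and let $t>0$. A law $\mu$ on $\{|x|\le2\}$ is *$(\Sigma,t)$-stable* if $\|\Sigma\|\le1/t$ and, for every law $\nu$ and every symmetric $M$ with $\|M\|\le1$,
$$\max\Big\{|\mathbb E_\nu X|,\ \big|\mathbb E_\nu\langle X,MX\rangle-\operatorname{tr}\Sigma M\big|\Big\}\le\sqrt{(\mathrm{KL}(\nu\|\mu)+1)/t}.$$

By Jensen's inequality, these bounds hold on average given side information $U$, with $D(X\mid U)$ in place of the divergence and with $M$ allowed to depend on $U$. Write $\mathcal LF=\operatorname{tr}(\Sigma\nabla^2F)$.

**Lemma A.2 (One step).** *Let $\mu$ be $(\Sigma,t)$-stable, let $\nabla f$ be $1$-Lipschitz, and put $F(y)=\mathbb Ef(y+\rho G)$. Then $\mathcal LF$ is $1/(\rho\sqrt t)$-Lipschitz. For every bounded random pair $(X,Y)$ with $D(X\mid Y)\le D$ and every real $h$,*
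$$\Big|\mathbb E\Big[F(Y+hX)-F(Y)-h\langle\nabla F(Y),X\rangle-\tfrac{h^2}2\mathcal LF(Y)\Big]\Big|\le2h^2\sqrt{\frac{D+1+h^2/\rho^2}{t}}.$$

*Proof.* Gaussian integration by parts gives $\mathcal LF(y)=\rho^{-1}\mathbb E\langle\Sigma G,\nabla f(y+\rho G)\rangle$. Since $\mathbb E|\Sigma G|^2\le\|\Sigma\|\le1/t$, the first claim follows.

By Taylor's formula, the first three terms together have expectation
$$h^2\int_0^1(1-s)\,\mathbb E\langle X,\nabla^2f(U_s)X\rangle\,ds,\qquad U_s=Y+shX+\rho G .$$
The Gaussian channel bound gives $I(X;U_s\mid Y)\le2h^2/\rho^2$, so $D(X\mid Y,U_s)\le D+2h^2/\rho^2$. By stability, the expectation in the integral is within $\sqrt{(D+1+2h^2/\rho^2)/t}$ of $\mathbb E\,\mathcal LF(Y+shX)$. This in turn is within $2|h|/(\rho\sqrt t)$ of $\mathbb E\,\mathcal LF(Y)$. ∎

The exponent in the next lemma is proportional to the dimension, even when $t$ is much smaller. This is the step that makes the exponent $\sqrt n$ possible.

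**Lemma A.3 (Small balls).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\mu$ on $\mathbb R^m$ be $(I/m,t)$-stable, and suppose $C_0\le m/k\le t/C_0$. For independent $X_i\sim\mu$, put $Y_j=k^{-1/2}\sum_{i\le j}(-1)^iX_i$. Then*
$$\mathbb E\exp(-m|Y_k|^2)\le e^{-c_0m}.$$

*Proof.* Put $\kappa=m/k$, $h=k^{-1/2}$, $\lambda=1/400$, $c_0=\lambda/100$ and $Z=G/\sqrt m$. The set
$$\mathcal C=\{v:\ \mathbb E_\mu\cosh(\lambda mh\langle v,X\rangle)\le e^{3\lambda^2\kappa}\}$$
is closed, convex and symmetric. We have $\mathbb E\cosh(\lambda mh\langle Z,X\rangle)\le e^{2\lambda^2\kappa}$. For large $C_0$, Markov's inequality therefore gives $\mathbb P(Z\notin\mathcal C)\le e^{-\lambda^2\kappa}\le1/48$. For $v\in\mathcal C$ we have $\mathbb E_\mu e^{\pm\lambda mh\langle v,X\rangle}\le e^{4\lambda^2\kappa}$. By Donsker–Varadhan, every $\nu$ then satisfies
$$h\,|\mathbb E_\nu\langle v,X\rangle|\le\frac{\mathrm{KL}(\nu\|\mu)}{\lambda m}+\frac{4\lambda}k.\tag{1}$$

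Let $f(y)=\max_{v\in\mathcal C}\{\langle v,y\rangle-|v|^2/2\}$. This function is convex and even, and $\nabla f$ is the Euclidean projection onto $\mathcal C$. Put $F(y)=\mathbb Ef(y+Z)-\mathbb Ef(Z)$. Then $\nabla F(y)\in\mathcal C$ and $0\le F(y)\le|y|^2/2$. A convex function with $1$-Lipschitz gradient satisfies
$$f(y+Z)\ge f(Z)+\langle\nabla f(Z),y\rangle+\tfrac12|\nabla f(y+Z)-\nabla f(Z)|^2 .$$
Since $\mathbb E\nabla f(Z)=0$, we get $\mathbb E|\nabla f(y+Z)-\nabla f(Z)|^2\le2F(y)$.

The quantity $\langle Z,\nabla f(Z)\rangle$ is nonnegative and equals $|Z|^2$ on $\mathcal C$. As $\mathbb E|Z|^4\le3$, its mean is at least $1-\sqrt{3/48}=3/4$. Hence
$$\mathcal LF(y)=\mathbb E\langle Z,\nabla f(y+Z)\rangle\ge\tfrac34-\sqrt{2F(y)}\ge\tfrac12-2F(y).\tag{2}$$

Now give $(X_1,\dots,X_k)$ any law $\nu$ with $\mathrm{KL}(\nu\|\mu^{\otimes k})\le c_0m$. The terms $D_i=D(X_i\mid X_{<i})$ sum to at most $c_0m$. Apply Lemma A.2 with $\rho=m^{-1/2}$, and use (1) and (2):
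$$\mathbb E_\nu F(Y_i)\ge\Big(1-\frac1k\Big)\mathbb E_\nu F(Y_{i-1})+\frac1{4k}-\Big[\frac{D_i}{\lambda m}+\frac{4\lambda}k+\frac2k\sqrt{\frac{D_i+1+\kappa}t}\Big].$$
The brackets sum to at most $0.02+2\sqrt{3\kappa/t}\le0.05$ for large $C_0$. Thus $\mathbb E_\nu F(Y_k)\ge(1-1/e)/4-0.05>0.1$, and $\mathbb E_\nu|Y_k|^2>0.2$. It follows that $\mathrm{KL}(\nu\|\mu^{\otimes k})+m\,\mathbb E_\nu|Y_k|^2\ge c_0m$ for every $\nu$. Donsker–Varadhan completes the proof. ∎

**Lemma A.4 (Gaussian comparison).** *Let $\mu$ be $(\Sigma,t)$-stable, and put $T=l^{-1/2}\sum_{i\le l}(-1)^iW_i$ for independent $W_i\sim\mu$. Let $D\ge1$ and $\rho>0$, and suppose $\kappa:=lD+1/(l\rho^2)\le t$. If a Borel set $S$ has $\mathbb P(T+\sqrt2\rho G\in S)\ge e^{-lD}$, then*
$$\mathbb P(\Sigma^{1/2}G'+\sqrt2\rho G\in S)\ge\exp\!\big(-ClD-C\rho^{-2}\sqrt{\kappa/t}\big).$$

*Proof.* Put $a(y)=\mathbb P(y+\rho G\in S)>0$ and $g=\rho\sqrt{2\log(1/a)}$. We have $\rho\nabla\log a(y)=\mathbb E[G\mid y+\rho G\in S]$. By Donsker–Varadhan this has norm at most $\sqrt{2\log(1/a(y))}$, so $g$ is $1$-Lipschitz. Let $\bar g(y)=\mathbb Eg(y+\rho G)$. Splitting on whether $g(y+\rho G)\le\bar g(y)/2$, Gaussian concentration gives
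$$\mathbb E\,a(y+\rho G)\le2\exp\!\big(-\bar g(y)^2/(8\rho^2)\big).$$
The event $\{\mathbb E_G\,a(T+\rho G)\ge e^{-lD}/2\}$ has probability at least $e^{-lD}/2$, and on it $\bar g(T)\le C\rho\sqrt{lD}$. Condition $(W_1,\dots,W_l)$ on this event. The terms $D_i=D(W_i\mid W_{<i})$ then sum to at most $2lD$.

We now use Lindeberg's method. Put $R=(\kappa/t)^{1/4}\le1$, and let $g_R$ be the Lasry–Lions approximation of $g$. Define
$$F_i(y)=R\,\mathbb E\,g_R\big(y+\sqrt{1-i/l}\,\Sigma^{1/2}G'+\rho G\big).$$
Lemma A.2 applies to each $F_i$, and $|\nabla F_i|\le R$. The heat equation and the Lipschitz bound on $\mathcal LF_i$ give
$$\Big|F_{i-1}-F_i-\frac{\mathcal LF_i}{2l}\Big|\le\frac1{2l\rho\sqrt{lt}} .$$
Let $Y_i$ be the partial sums of $T$. By Lemma A.2 and the bound on means in Definition A.1,
$$|\mathbb EF_i(Y_i)-\mathbb EF_{i-1}(Y_{i-1})|\le R\sqrt{\frac{D_i+1}{lt}}+\frac3l\sqrt{\frac{D_i+1+1/(l\rho^2)}t}.$$
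These bounds sum to at most $C\sqrt{\kappa/t}=CR^2$. Dividing by $R$ and returning to $g$, we obtain
$$\mathbb E\,g(\Sigma^{1/2}G'+\rho G)\le C\rho\sqrt{lD}+CR .$$
With probability at least $1/2$, this random value of $g$ is at most twice the bound. The probability we want is the expectation of $a=\exp(-g^2/(2\rho^2))$ at the same random point, so the claim follows. ∎

### A.2 Stability from Ellipsoids

The ellipsoid $\{x:\langle x-b,Q^{-1}(x-b)\rangle\le1\}$ has *center* $b$ and *shape* $Q\succ0$. Let $\mathbb B$ be the ball of radius $\sqrt n$ about the origin in $\mathbb R^n$. A law $\mu$ on $\mathbb B$ is *regular* if
$$\mu(E)\le2(\operatorname{vol}E/\operatorname{vol}\mathbb B)^{1/\sqrt n}\quad\text{for every ellipsoid }E.$$

The next two lemmas share a calculation. For a symmetric $M$ with $\|M\|\le1/2$, a vector $v$ and a number $a_M$, put
$$\xi(x)=a_M-\langle x,Mx\rangle-2\langle v,x\rangle-2|v|^2 .$$
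Completing the square and using $(I+M)^{-1}\preceq2I$ shows that
$$\{|x|\le R,\ \xi(x)\ge u\}\ \text{ lies in an ellipsoid of shape }(R^2+a_M-u)(I+M)^{-1}.\tag{3}$$
If the scalar factor is not positive, the set has at most one point and lies in ellipsoids of every shape.

Suppose next that $\mu(\xi\ge u)\le2e^{-tu}$ for all $u\ge0$. Then $\mathbb E_\mu e^{t\xi/2}\le3$. Writing $\mathrm{KL}$ for $\mathrm{KL}(\nu\|\mu)$, we get
$$\mathbb E_\nu\xi\le3(\mathrm{KL}+1)/t.\tag{4}$$
For $M=0$, $a_M=0$ and $v=-\mathbb E_\nu X/2$, this reads
$$|\mathbb E_\nu X|^2\le6(\mathrm{KL}+1)/t.\tag{5}$$

**Lemma A.5.** *Let $\mu$ be regular.*

1. *If $H\succeq0$ has trace $1$, then $\mu(\langle x,Hx\rangle>2)\le2\exp\big(-1/(8\sqrt n\|H\|)\big)$.*
2. *Let $\Pi$ be an orthogonal projection of rank $m$. Condition $X\sim\mu$ on an event of probability at least $1/2$ on which $|\Pi X|^2\le2m$. Then $\Pi X/\sqrt m$ is $(I/m,\ cm/\sqrt n)$-stable on the range of $\Pi$.*

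*Proof.* Take $a_M=\operatorname{tr}M-\operatorname{tr}M^2\le\log\det(I+M)$ and $R^2=n$. The ellipsoid in (3) has volume at most $e^{-u/2}\operatorname{vol}\mathbb B$. Hence $\mu(\xi\ge u)\le2e^{-u/(2\sqrt n)}$.

For part 1, take $v=0$ and $M=-sH$ with $s=1/(2\|H\|)$. If $\langle x,Hx\rangle>2$, then $\xi(x)\ge s-s^2\|H\|=s/2$.

For part 2, conditioning changes each divergence by at most $\log2$. The bound on means follows from (5). For $M$ acting on the range of $\Pi$ with $\|M\|\le1$, apply (4) to $\pm sM$ with $v=0$ and $0<s\le1/2$. The second-moment error of $\Pi X/\sqrt m$ is then at most $s+12\sqrt n(\mathrm{KL}+1)/(sm)$. Take $s^2=\sqrt n(\mathrm{KL}+1)/m$. If this exceeds $1/4$, use instead that the error is always at most $3$. ∎

**Lemma A.6.** *Let $\mu$ be a law on the unit ball, and let $H\succ0$ have trace $1$. Suppose $\mu(E)\le2(\operatorname{tr}HQ)^t$ for every ellipsoid $E$ whose shape $Q$ satisfies $\operatorname{tr}HQ\ge1/5$. Then $\mu$ is $(H,ct)$-stable.*

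*Proof.* Take $a_M=\operatorname{tr}HM-2\operatorname{tr}HM^2$ and $R=1$. Since $(I+M)^{-1}\preceq I-M+2M^2$, the shape in (3) satisfies
$$\operatorname{tr}HQ\le(1+a_M-u)(1-a_M)\le e^{-u}.$$
On the unit ball $\xi\le3/2$, and $e^{-3/2}>1/5$. Enlarging the ellipsoid if needed, we get $\mu(\xi\ge u)\le2e^{-tu}$ for all $u\ge0$.

Now (5) bounds the means. For $\|M\|\le1$, applying (4) to $\pm sM$ bounds the second-moment error by $2s+3(\mathrm{KL}+1)/(st)$. We optimize $s$ as before.

It remains to bound $\|H\|$. Let $e$ be a unit top eigenvector. Applying (5) to $\mu$ conditioned on $\pm\langle e,X\rangle\ge s$ gives $\mu(\pm\langle e,X\rangle\ge s)\le\exp(1-ts^2/6)$. Hence $\mathbb E_\mu\langle e,X\rangle^2\le C/t$. Finally, (4) with $\nu=\mu$, $v=0$ and $M=ee^\top/4$ gives $\|H\|/8\le\mathbb E_\mu\langle e,X\rangle^2/4+3/t$. ∎

### A.3 Anti-Concentration of the Margin

Fix $0<\varepsilon\le1/4$. In this subsection and the next, put
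$$L=\log\frac1\varepsilon,\qquad\beta=\frac1{1+\log n},\qquad t_*=\frac{C_*\sqrt n\,L^4}{(\beta\varepsilon)^6},\qquad\gamma=\frac{c_*\beta\varepsilon}{\sqrt{nL}},$$
where $C_*$ is a large absolute constant and $c_*$ is a small one.

**Proposition A.7.** *Let $\mu$ be regular, let $W$ be $(H,t_*)$-stable, and put $w=b+rH^{1/2}W$ for some $b\in\mathbb R^n$ and $r>0$. Then $\mu(\langle x,Hx\rangle>2)\le\varepsilon$. Moreover, with probability at least $1/2$ over $w$,*
$$\sup_s\mu\big(|\langle w,x\rangle-s|\le\gamma r\big)\le C\varepsilon .$$

*Proof.* **Parameters.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. They sum to $1$, so $m\lambda_m\ge\beta$ for some $m$. Since $\lambda_m\le1/t_*$, we have $m\ge\beta t_*$. Let $\Pi$ project onto the top $m$ eigenvectors.

By Lemma A.5, each of the events $\langle x,Hx\rangle\le2$ and $|\Pi x|^2\le2m$ fails with probability at most $\varepsilon$. Let $X$ have law $\mu$ conditioned on both, independently of $W$, and put $\tilde X=H^{1/2}X$.

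Let $k$ be the least even integer above $C_1\sqrt n$. For large $C_1$, and then large $C_*$, Lemmas A.5 and A.3 apply to $\Pi X/\sqrt m$ with this $k$. Let $l$ be the greatest even integer at most $c_1m/(kL)$, where $c_1$ is a small constant fixed before $C_*$. Then $l\ge2$ and
$$\frac{c_1m}{2L}\le kl\le\frac{c_1m}L,\qquad\theta_0^2:=\frac{2m^2}{\beta^2kl}\le\frac{CLm}{\beta^2}.$$
We claim that
$$\mathbb E_w\big|\mathbb E_Xe^{\mathrm i\theta\langle w,X\rangle/r}\big|\le\varepsilon\qquad\text{for }\theta_0\le\theta\le\theta_0/\varepsilon.\tag{6}$$
Suppose that (6) fails at some $\theta$. Put
$$\rho=1/\theta,\qquad\Phi(y)=\big|\mathbb E_Xe^{\mathrm i\theta\sqrt l\langle y,\tilde X\rangle}\big|,\qquad S=\{y:\Phi(y)\ge e^{-4lL}\}.$$

**Sums of copies of $W$ reach $S$.** Choose unit complex numbers $\alpha(W)$ that make the inner expectations in (6) nonnegative. Exchange the expectations and discard the unit factor $e^{\mathrm i\theta\langle b,X\rangle/r}$. By Jensen's inequality,
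$$\mathbb E_X\big|\mathbb E_W\,\alpha(W)e^{\mathrm i\theta\langle W,\tilde X\rangle}\big|^l\ge e^{-lL}.$$
Multiply the integrand by $\mathbb E_Ge^{\mathrm i\theta\sqrt l\langle\sqrt2\rho G,\tilde X\rangle}=e^{-l|\tilde X|^2}\ge e^{-2l}$. Expand the even power using independent copies of $W$, and integrate over $X$ first. With $T$ as in Lemma A.4, this gives $\mathbb E\,\Phi(T+\sqrt2\rho G)\ge e^{-3lL}$. Since $\Phi\le1$,
$$\mathbb P(T+\sqrt2\rho G\in S)\ge e^{-4lL}.\tag{7}$$

**Gaussians rarely reach $S$.** Let $U=\sum_{j\le k}(-1)^jX_j$ for independent copies $X_j$ of $X$. Expanding the even power and integrating over the Gaussians,
$$\mathbb E\,\Phi(H^{1/2}G'+\sqrt2\rho G)^k\le\mathbb E\,e^{-\theta^2l|HU|^2/2}\le\mathbb E\,e^{-|\Pi U|^2/k}\le e^{-c_0m}.$$
The second step uses $|HU|\ge\beta|\Pi U|/m$ and $\theta\ge\theta_0$. The third is Lemma A.3. For $c_1\le c_0/8$, Markov's inequality gives
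$$\mathbb P(H^{1/2}G'+\sqrt2\rho G\in S)\le e^{-c_0m+4klL}\le e^{-c_0m/2}.\tag{8}$$

**Contradiction.** Apply Lemma A.4 to (7) with $D=4L$. Since $m\le n$,
$$\kappa=4lL+\theta^2/l\le C\sqrt n\,L^2/(\beta\varepsilon)^2\le t_* .$$
We also have $lD\le4c_1m$ and $\theta^2\sqrt{\kappa/t_*}\le Cm/\sqrt{C_*}$. For small $c_1$, and then large $C_*$, the lemma bounds the probability in (8) below by $e^{-c_0m/4}$. This contradiction proves (6).

**Conclusion.** By Esseen's inequality and (6),
$$\mathbb E_w\sup_s\mathbb P_X\big(|\langle w,X\rangle/r-s|\le\varepsilon/\theta_0\big)\le C\,\frac{\varepsilon}{\theta_0}\Big(\theta_0+\varepsilon\cdot\frac{\theta_0}\varepsilon\Big)=2C\varepsilon .$$
For small $c_*$ we have $\gamma\le\varepsilon/\theta_0$. Apply Markov's inequality over $w$, and remove the conditioning on $X$ at a cost of $2\varepsilon$. ∎

### A.4 Proof of Theorem 5.1

It suffices to take $\varepsilon\le1/4$ and obtain $\mathbb E_Pe_w\le C\varepsilon$, since we may then rescale $\varepsilon$.

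**Smoothing.** Add to $x\sim P$ independent noise, uniform on $[-\eta,\eta]^n$ with $\eta=1/(4nB)$. The resulting law $P'$ lives on $\Omega=\{-1,0,1\}^n+[-\eta,\eta]^n$ and has density at most $(2\eta)^{-n}$. The affine function $\ell_w(x)=\langle w,x\rangle+1/2$ satisfies $|\ell_w|\ge1/4$ on $\Omega$, and the noise never changes its sign. We construct the space on $\Omega$ for the targets $\mathbb I[\ell_w>0]$. Averaging each function over the noise then proves the theorem, because averaging is linear and preserves all the required inequalities.

**Pieces.** Let $\Omega'$ be the part of $\Omega$ not yet removed. While $P'(\Omega')>\varepsilon$, choose an ellipsoid $E$ for which
$$P'(\Omega'\cap E)\big/(\operatorname{vol}E)^{1/\sqrt n}$$
is at least half its supremum. The supremum is finite by the density bound. Replace $E$ by the minimum-volume ellipsoid containing $\Omega'\cap E$, which cannot decrease the ratio. Then remove the *piece* $\Omega'\cap E$.

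Let $p$ be the mass of this piece. We have $\operatorname{vol}E\ge p(2\eta)^n$, and $\Omega$ lies in a ball of volume at most $9^n$. Comparison with that ball gives $p\ge(\varepsilon/2)\big(p(2\eta/9)^n\big)^{1/\sqrt n}$. As $n\ge4$, it follows that $p\ge(\varepsilon/2)^2(2\eta/9)^{2\sqrt n}$. Thus there are at most $\exp(C\sqrt n\Lambda)$ pieces, where $\Lambda=\log(nB/\varepsilon)$.

Fix a piece, and change coordinates affinely so that $E=\mathbb B$. The conditional law $\mu$ on the piece is regular by the choice of $E$. From now on, $w$ denotes the gradient of $\ell_w$ in the new coordinates. By John's theorem, the range of $\ell_w$ on $E$ is at most $n$ times its range on $\Omega$. Hence $|w|\le w_0:=2n^2B$.

**Classes.** Call a set of gradients a *class* if there are a vector $b$, a scale $r\ge n^{-1/2}$, and a subset $\Gamma$ of the piece with $\mu(\Gamma)\ge1-\varepsilon$, such that every member $w$ satisfies
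$$|\langle w-b,x\rangle|\le2r\ \text{ on }\Gamma,\qquad\mu(|\ell_w|\le\gamma r)\le C\varepsilon.\tag{9}$$
Let $t=t_*/c$, with $c$ from Lemma A.6. We show that every nonempty set $\mathcal W$ of gradients contains a class with at least $\frac14(5n^2w_0^2)^{-t}|\mathcal W|$ members.

Among ellipsoids $E'$ whose shape has $\operatorname{tr}Q\ge1/(5n)$, choose one for which $|\mathcal W\cap E'|/(\operatorname{tr}Q)^t$ is at least half the supremum. Let $b$ be its center. Comparison with the ball of radius $w_0$ gives $|\mathcal W\cap E'|\ge\frac12(5n^2w_0^2)^{-t}|\mathcal W|$. There are two cases.

- Suppose $\operatorname{tr}Q<1/n$. Then $|\langle w-b,x\rangle|\le1$ for $w\in E'$ and $x\in\mathbb B$. Since $|\ell_w|\ge1/4>\gamma$, the set $\mathcal W\cap E'$ is a class, with $r=1$ and $\Gamma$ the whole piece.
- Suppose $\operatorname{tr}Q\ge1/n$. Put $r^2=\operatorname{tr}Q$ and $H=Q/r^2$. Let $W=Q^{-1/2}(w-b)$ for $w$ uniform on $\mathcal W\cap E'$. An ellipsoid of shape $Q'$ for $W$ corresponds to one for $w$ whose shape has trace $r^2\operatorname{tr}HQ'$. The choice of $E'$ therefore gives the hypothesis of Lemma A.6, so $W$ is $(H,t_*)$-stable. Let $\Gamma$ be the part of the piece where $\langle x,Hx\rangle\le2$. There $|\langle w-b,x\rangle|\le r|W||H^{1/2}x|\le2r$. By Proposition A.7, at least half of $\mathcal W\cap E'$ forms a class.

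There are at most $(2B+1)^n$ gradients. Removing classes repeatedly covers them with at most $\exp(Ct_*\Lambda)$ classes.

**Polynomials.** For each class, cut $\Gamma$ into *bins* on which $\langle b,x\rangle$ varies by at most $r$. By (9), at most $2nw_0+6$ bins are needed, and each $\ell_w$ in the class varies by at most $5r$ on a bin.

Let $f_0$ rise linearly from $0$ at $s=0$ to $1$ at $s=\gamma/2$, and be constant on either side. Let $e_0$ equal $1$ for $|s|\le\gamma/2$, vanish for $|s|\ge\gamma$, and be linear in between. Then $|\mathbb I[s>0]-f_0|\le e_0$. Jackson's theorem gives polynomials $f_1,e_1$ of degree at most $\Delta=\lceil C/(\gamma\varepsilon)\rceil$ such that, on $[-5,5]$,
$$0\le f_1\le1,\qquad|f_1-f_0|\le\varepsilon,\qquad e_0+\varepsilon\le e_1\le e_0+3\varepsilon .$$

To define $(f_w,e_w)$ on a piece, use the class containing $w$. On a bin where $\ell_w$ has constant sign, take the exact value and $e_w=0$. On any other bin we have $|\ell_w|\le5r$, and we take $(f_1(\ell_w/r),e_1(\ell_w/r))$. Outside $\Gamma$, and outside all pieces, take $(0,1)$. The pointwise bounds hold everywhere, and (9) gives $\mathbb E_{P'}e_w\le C\varepsilon$.

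All these functions lie in the span of the constant function and the products of a bin indicator with a monomial of degree at most $\Delta$. The logarithm of its dimension is at most
$$C\big(\sqrt n\Lambda+t_*\Lambda+\Delta\log n\big)\le C\varepsilon^{-6}\sqrt n\,\Lambda^{11}.\qquad∎$$

### A.5 A Decision Tree, and the Proof of Corollary 5.2

A *query tree of tolerance $\tau$* is a complete binary tree in which each internal node $v$ has a function $\phi_v:\mathcal Z\to[-1,1]$ and a threshold $\theta_v$. For a law $p$ on $\mathcal Z$, the answer "yes" is *legal* if $\mathbb E_p\phi_v\ge\theta_v-\tau$, and "no" is legal if $\mathbb E_p\phi_v\le\theta_v+\tau$. A leaf is legal if every answer on its path is.

**Lemma A.8.** *There is a query tree of depth $q$ and tolerance $\tau$ whose leaves carry laws $\hat p$, such that $\max_a|\mathbb E_{\hat p}\chi_a-\mathbb E_p\chi_a|\le\varepsilon/2$ at every leaf legal for $p$. Both $q$ and $1/\tau$ obey a bound of the form stated for $d$ in Theorem 3.2.*

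*Proof.* For $k\in[K]$, let $x^k(z)\in\{-1,0,1\}^{J+1}$ have coordinates $\mathbb I[m_j=y]-\mathbb I[m_j=k]$ and last coordinate $-\mathbb I[k<y]$. Then
$$\chi_w(z)=\prod_{k}\mathbb I\big[\langle(w,1),x^k(z)\rangle\ge0\big].$$
Fix a law $\hat p$. Apply Theorem 5.1 to the law of each $x^k$ with error $\varepsilon/(6K)$, padding with a zero coordinate if $J=2$. Multiply the $K$ approximations and add their envelopes. For the actions that predict a class, use $\chi_a$ itself. This gives a space $V$ and functions $f_a,e_a\in V$ with
$$|\chi_a-f_a|\le e_a,\qquad\|f_a\|_\infty\le1,\qquad\|e_a\|_\infty\le2K,\qquad\mathbb E_{\hat p}e_a\le\varepsilon/6 .$$
Here $\dim V\le N$, where $N$ does not depend on $\hat p$ and $\log N\le CK^7\varepsilon^{-6}\sqrt J\log^{11}(JKB/\varepsilon)$.

By Auerbach's lemma, $V$ has a basis $\{\phi_i\}$ with $\|\phi_i\|_\infty=1$ in which every $f\in V$ has coefficients bounded by $\|f\|_\infty$. Put $\tau=\varepsilon/(54KN)$. If $|\mathbb E_p\phi_i-\mathbb E_{\hat p}\phi_i|\le3\tau$ for all $i$, then
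$$|\mathbb E_p\chi_a-\mathbb E_{\hat p}\chi_a|\le2\,\mathbb E_{\hat p}e_a+3\tau N(1+2K)\le\varepsilon/2.\tag{10}$$

Start with $\hat p$ uniform. Query each $\phi=\pm\phi_i$ with threshold $\mathbb E_{\hat p}\phi+2\tau$. If every answer is "no", stop, and (10) applies. After a "yes", replace $\hat p$ by the law proportional to $\hat p\,e^{\tau\phi}$, and begin again with the space for this new law. By Hoeffding's lemma, a legal "yes" lowers $\mathrm{KL}(p\|\hat p)$ by at least $\tau^2/2$. Legal paths therefore have length at most $q=2N\lceil1+2\tau^{-2}\log|\mathcal Z|\rceil$. Truncate longer paths, and pad shorter ones with dummy queries. ∎

*Proof of Corollary 5.2.* The halfspace that predicts $+1$ when $\langle w,x\rangle+w'\ge0$ is correct on $(x,y)$ exactly when $\langle(w,w',1),(yx,y,-\mathbb I[y=-1])\rangle\ge0$. The proof of Lemma A.8 applies with this single factor. One statistical query of tolerance $\tau$ gives a legal answer at each node. Output the halfspace that is best under the final $\hat p$. ∎

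### A.6 A Convex Loss, and the Proofs of Theorems 3.2 and 4.1

**Lemma A.9.** *Take any query tree of depth $q$ and tolerance $\tau\le1$. There are a smooth, strongly convex surrogate $\psi$ with $d\le Cq^4\tau^{-2}\log|\mathcal Z|$ outputs, a map from $\mathbb R^d$ to the leaves, and $\delta>0$ with the following property. For every $p$, each $u$ with $\mathbb E_p\psi(u,z)\le\min_{u'}\mathbb E_p\psi(u',z)+\delta$ is mapped to a leaf legal for $p$.*

*Proof.* **Few paths are active.** Add to each threshold an independent variable, uniform on $[-\tau/2,\tau/2]$, and call the result $\theta'_v$. Put $\eta=\tau/(8q)$. Call a node *$\alpha$-active* for $p$ if its path is legal with thresholds $\theta'_v$ and tolerance $\alpha$. Every $\eta$-active leaf is legal in the original tree.

Fix $p$. With tolerance $2\eta$, each node allows at least one answer, and it allows both with probability at most $1/(2q)$. Let $1+x_j$ be the largest value of $\mathbb E(4/3)^{\#}$ over subtrees of height $j$, where $\#$ counts the leaves reachable from the subtree's root. Independence gives
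$$x_0=1/3,\qquad x_{j+1}\le x_j+x_j(1+x_j)/(2q).$$
By induction $x_j\le(1+1/q)^j/3<1$. So more than $N_0$ leaves are $2\eta$-active with probability at most $2(3/4)^{N_0}$.

By Hoeffding's inequality, every $p$ is matched within $\eta$ on all queries by an empirical law on $s=\lceil2(q+2)/\eta^2\rceil$ points. There are at most $|\mathcal Z|^s$ such laws. A union bound gives thresholds for which every $p$ has at most $N_0\le Cq^3\tau^{-2}\log|\mathcal Z|$ leaves that are $\eta$-active. The same bound then holds on every level. Fix these thresholds.

**A continuous encoding.** Give the root weight $1$. At node $v$, pass to the "yes" child the fraction $(\mathbb E_p\phi_v-\theta'_v+\eta)/(2\eta)$ of the weight, clipped to $[0,1]$, and pass the rest to the other child. The weights $\pi_v(p)$ are continuous in $p$ and are positive only on $\eta$-active nodes. Choose vectors $b_v\in\mathbb R^{N_0}$ such that any $N_0$ or fewer are linearly independent. For $0\le j<q$, put
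$$u_j(p)=\sum_{v\text{ on level }j}\pi_v(p)\,(\mathbb E_p\phi_v)\,b_v .$$
The weights on level $j$, together with $u_j(p)$, determine $\mathbb E_p\phi_v$ wherever $\pi_v(p)>0$. They therefore determine the weights on level $j+1$.

By induction, each weight on level $j$ is a function of $u_{<j}(p)$. This function is continuous because the simplex is compact. By Tietze's theorem it extends to a compactly supported continuous function $\tilde\pi_v$ on the whole space. Hence
$$u_j(p)=\mathbb E_p\,T_j(u_{<j}(p),z),\qquad T_j(u_{<j},z)=\sum_{v\text{ on level }j}\tilde\pi_v(u_{<j})\phi_v(z)b_v .$$

**Convexity.** We show by induction that, for every $\xi>0$, there is a smooth, strongly convex loss $\psi_j(u_{\le j},z)$ whose risk minimizer is within $\xi$ of $u_{\le j}(p)$ for all $p$. For $j=0$, take $|u_0-T_0(z)|^2$.

For the inductive step, choose a smooth, compactly supported $\tilde T$ within $\xi/4$ of $T_j$. Choose $\xi'\le\xi/4$ so that moving $u_{<j}$ by $2\xi'$ changes $\tilde T$ by at most $\xi/4$. Take $\psi_{j-1}$ with accuracy $\xi'$ and Hessian at least $\alpha I$, where $\alpha>0$.

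Let $\omega:\mathbb R^{N_0}\to\mathbb R^{N_0}$ be smooth, compactly supported, and equal to the identity on an open ball about the origin containing the range of $\tilde T$. Replacing $\omega(u)$ by $R\,\omega(u/R)$ for large $R$ makes its second derivatives small. We may thus assume that $|u_j|^2-2\langle\omega(u_j),\tilde T\rangle$ has Hessian at least $I$ in $u_j$. Define
$$\psi_j=\psi_{j-1}(u_{<j},z)+\lambda\big(|u_j|^2-2\langle\omega(u_j),\tilde T(u_{<j},z)\rangle\big).$$
The diagonal blocks of its Hessian are at least $(\alpha-O(\lambda))I$ and $\lambda I$, and the off-diagonal block is $O(\lambda)$. These bounds are uniform in $u$ and $z$, so $\psi_j$ is strongly convex for small $\lambda>0$.

At its risk minimizer, the gradient of $\mathbb E_p\psi_{j-1}$ is $O(\lambda)$. For small $\lambda$, the block $u_{<j}$ is therefore within $2\xi'$ of $u_{<j}(p)$. The last block equals $\mathbb E_p\tilde T(u_{<j},z)$, since that point is stationary in $u_j$. This completes the induction.

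**Decoding.** Let $\psi$ be $\psi_{q-1}$ plus a constant that makes it nonnegative. Map $u$ to a leaf maximizing $\tilde\pi_v(u)$. At $u(p)$, some leaf has weight at least $1/N_0$, and every illegal leaf has weight $0$. By uniform continuity there is $\xi>0$, independent of $p$, such that every $u$ within $2\xi$ of $u(p)$ is mapped to a legal leaf. Build $\psi$ with this accuracy $\xi$. Strong convexity then supplies $\delta$. ∎

*Proof of Theorems 4.1 and 3.2.* Apply Lemma A.9 to the tree of Lemma A.8. The number of outputs obeys the stated bound. Let $s_a(u)=\mathbb E_{\hat p}\chi_a$, where $\hat p$ is the law at the leaf decoded from $u$.

The conditional risk minimizer is continuous in $p_x$, so $\mathcal E_\psi(g)$ is the mean conditional excess risk. By Markov's inequality, the decoded leaf is legal for $p_x$ except with probability at most $\mathcal E_\psi(g)/\delta$. At a legal leaf all scores are within $\varepsilon/2$ of the truth, and otherwise they are within $1$. This proves Theorem 4.1 with $A=1/\delta$. The conditional regret of $r_g$ is at most twice the largest score error, which proves Theorem 3.2. ∎

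### A.7 Proof of Proposition 3.1

Put $\sigma_j=1$ if expert $j$ is correct and $\sigma_j=-1$ otherwise, and identify $z$ with $(y,\sigma)$. For $|S|$ odd, ensemble $S$ is correct exactly when $\mathrm{Maj}_S(\sigma)=\operatorname{sign}\sum_{j\in S}\sigma_j$ equals $1$.

**Part 1.** Theorem 16 of Ramaswamy and Agarwal (2016) gives $d\ge|\mathcal Z|-\dim F-1$ for any full-support $p$ and any action optimal at $p$. Here $F$ is the space of directions along which $p$ can move both ways in the simplex while that action stays optimal.

At the uniform $p$, every action has accuracy $1/2$. So $F$ is orthogonal to the constant function and to every difference $\chi_a-\chi_{a'}$. For odd $|S|$, the function $\mathrm{Maj}_S$ depends only on the coordinates in $S$ and has a nonzero Fourier coefficient at $S$. The $2^{J-1}$ differences $\chi_S-\mathbb I[y=1]$ and the constant function are therefore linearly independent. This gives $d\ge2^{J-1}$.

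**Part 2.** Let $s$ be the largest odd integer with $4s\le J$. Let $4s$ of the coordinates of $\sigma$ carry $2s$ variables and their negations. The matrix $[\mathrm{Maj}_S(\sigma)]$, with $|S|=s$, then contains the $(2s,s,\mathrm{Maj})$-pattern matrix. By Theorem 1.4 of Sherstov (2011), any matrix within $1/6$ of it entrywise has rank at least $2^{D}/49$, where $D$ is the $1/3$-approximate degree of majority on $s$ bits. Paturi (1992) proved $D=\Omega(s)$.

Suppose the surrogate has $N$ statistics with $2N+1<2^D/49$. Let $V$ be spanned by the constant function and the maps $\sigma\mapsto\phi_i(y,\sigma)$ for $y\in\{1,2\}$ and $1\le i\le N$. Some $\mathrm{Maj}_S$ is then at uniform distance more than $1/6$ from $V$. By duality, there are laws $\nu^+,\nu^-$ for $\sigma$ that agree on $V$ and under which the accuracies of $S$ differ by more than $1/6$, with $\nu^+$ giving the larger.

Define $\nu^0$ as follows: a uniformly random set of $(s+1)/2$ members of $S$ is correct, and all other experts are wrong. Under $\nu^0$, ensemble $S$ is always correct. Every other ensemble $S'$ has $\sum_{j\in S'}\sigma_j\le0$ with probability at least $1/4$. This is immediate if $S'\supset S$. Otherwise, a fixed member of $S\setminus S'$ is correct with probability at least $1/2$, and on that event the sum over $S\cap S'$ is symmetric.

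Draw $\sigma$ from $0.9\nu^0+0.1\nu^\pm$. The accuracies $a^\pm$ of $S$ satisfy $a^-\ge0.9$ and $a^+-a^->1/60$. In both cases, draw $y$ independently of $\sigma$ with $\mathbb P(y=2)=(a^++a^-)/2$. Ties are resolved correctly only when $y=1$, so every other ensemble has accuracy at most $0.9\cdot\frac34+0.1+0.1=0.875$.

Thus the only action with regret at most $1/120$ is $S$ under the first law, and the constant prediction $2$ under the second. The two laws agree on all $N$ statistics, so they have the same excess surrogate risk. On a one-point feature space, a common minimizing sequence contradicts $\frac1{120}$-consistency. ∎
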